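# Model Checking for Disjunctions of Dependence Atoms near the Halving Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every team has a subteam of at least half its size that satisfies a given dependence atom. Ebbing and Lohmann deduced that a disjunction of $\ell$ dependence atoms holds in every team with fewer than $2^\ell$ worlds. We ask how hard model checking is for a team $T$ with $2^\ell+t$ worlds.

We show that every instance with $t\ge1$ can be transformed, in deterministic polynomial time, into an equivalent one with three atoms and $O(t^7)$ worlds. The atoms may have any arity, and $\Diamond$ may be used if every world has a successor. The proof rests on a structure theorem: if a disjunction of dependence atoms fails, then the number of worlds missed by a choice of determining functions is $1$ plus a sum of at most $t^6$ products of affine forms.

For disjunctions of atoms of fixed arity $k\ge1$ we obtain the running time $\tilde O((t+1)|T|^{2^k-1})$ after reading the input, using randomization only if $k=1$. For $t\le|T|^\beta$, where $0<\beta\le1$, this gives the exponent $2^k-1+\beta$. With randomization allowed, one of these exponents can be lowered if and only if satisfiability of CNF formulas with $n$ variables and $m$ clauses is decidable in time $2^{(1-\delta)n}m^{O(1)}$ for some $\delta>0$.

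Finally, for unbounded arity, adding $\Box$, $\wedge$ or classical disjunction makes the problem NP-complete even for negative $t$.

**ACM Subject Classifiers:** F.2.2 Nonnumerical algorithms and problems; F.4.1 Modal logic

## 1 Introduction

A table that violates a functional dependency may still split into parts that each satisfy one. Väänänen's modal dependence logic [Vää08] expresses such statements. Its formulas are evaluated in *teams*, which are sets of worlds of a Kripke structure. The atom ${=}(p_1,\dots,p_k,q)$ says that $q$ is a function of $p_1,\dots,p_k$ on the team. The disjunction $\varphi\vee\psi$ says that the team is the union of a part satisfying $\varphi$ and a part satisfying $\psi$.

Ebbing and Lohmann [EL12] proved that model checking for this logic is NP-complete and classified almost all of its operator fragments. Müller and Vollmer [MV13] treated arbitrary Boolean connectives. Mahmood and Meier [MM19] showed that the propositional problem is fixed-parameter tractable in the team size, but stays NP-hard if the arity or the number of disjunctions is bounded. Fixed disjunctions of first-order dependence atoms were studied by Kontinen [Kon13] and by Fröhlich, Kolaitis and Meier [FKM26].

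One of the algorithms in [EL12] works for an unusual reason. Since $q$ is constant on at least half of any team, each atom in a disjunction can absorb half of the remaining worlds. So $\ell$ atoms absorb every team $T$ with $|T|<2^\ell$. For larger teams the number of atoms is logarithmic in $|T|$. If their arity is at most $k$, one can then try all of the at most $|T|^{2^k}$ tuples of determining functions [EL12, Propositions 4.3 and 4.4].

We ask what happens when this halving argument only just fails. Call $t=|T|-2^\ell$ the *excess*. Can a few extra worlds combine with the other $2^\ell$ to encode a large search problem?

Our main result says that they cannot: an instance of excess $t\ge1$ reduces deterministically to one with $O(t^7)$ worlds (Theorem 3.9). To prove it, we count the worlds missed by a tuple of determining functions. For a negative instance, the Khintchine inequality with its sharp constant shows that this count, minus one, is a short vector in a certain lattice. We then write every short vector of that lattice as a sum of few products. Neither step loses a factor depending on $\ell$. Table 1 shows exactly which operators such a result can accommodate.

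| Operators $M$ | Complexity in terms of the excess | Reference |
|---|---|---|
| $M\subseteq\{\Box,\wedge,\sqcup\}$ | in P for every excess | [EL12] |
| $M\subseteq\{\Diamond,\vee\}$ | polynomial kernel | Theorem 3.9 |
| all other $M$ | NP-complete for negative excess | Theorem 5.1 |

*Table 1: Unbounded arity, on structures in which every world has a successor. The symbol $\sqcup$ denotes classical disjunction.*

For bounded arity we determine how the running time grows with the excess (Table 2). Improving one of the exponents in the last line turns out to be equivalent to beating exhaustive search for general CNF satisfiability by an exponential factor (Theorem 4.5). None of our results assumes the Exponential Time Hypothesis, a refutation of which has recently been claimed (see [DL26]).

| Excess at most | Unbounded arity (Corollary 3.10) | Fixed arity $k\ge1$ (Theorem 4.2) |
|---|---|---|
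| $c\log\lvert T\rvert$ | in P | $\tilde O(\lvert T\rvert^{2^k-1})$ |
| $(\log\lvert T\rvert)^c$ | in P for all $c$ iff NP $\subseteq$ SUBEXP | $\tilde O(\lvert T\rvert^{2^k-1})$ |
| $\lvert T\rvert^\beta$, $0<\beta\le1$ | NP-complete | $\tilde O(\lvert T\rvert^{2^k-1+\beta})$ |

*Table 2: The fragment with only $\vee$. Running times exclude reading the input and are randomized for $k=1$.*

The closest earlier methods come from parameterization above average. Alon et al. [AGK+11] translate clauses into weighted parity equations. Crowston et al. [CFG+11] give a fixed-parameter algorithm for such equations. Without modalities, these results can be applied to our problem and yield the running time $2^{O(t\log t)}$ times a polynomial. The kernel of [CFG+11] has few variables, but comes with no polynomial bound on its size.

Our structure theorem is related to the idempotent theorem of Green and Sanders [GS08]. That theorem decomposes integer-valued functions of spectral norm $t$ on $\mathbb F_2^n$ into subgroup indicators, and Sanders [San19] bounds their number by $\exp(t^{3+o(1)})$. We obtain a polynomial bound for the special functions that dependence atoms produce.

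## 2 Modal dependence logic

We follow the conventions of [EL12]. Logarithms are binary, and $N$ denotes the length of the input.

**Definition 2.1** (Syntax and semantics). The atomic formulas are $\top$, $\bot$, $p$, $\neg p$, ${=}(\bar p,q)$ and $\neg{=}(\bar p,q)$. The *arity* of the dependence atom ${=}(\bar p,q)$ is the length of $\bar p$. Formulas are built from atomic formulas with $\Box,\Diamond,\wedge,\vee,\sqcup$.

Let $W=(S,R,\pi)$ be a finite Kripke structure, with $R$ given as a list of pairs. A team $T\subseteq S$ satisfies

- $\top$ always, and $\bot$ or $\neg{=}(\bar p,q)$ iff $T=\emptyset$;
- $p$ or $\neg p$ iff each of its worlds does;
- ${=}(\bar p,q)$ iff some Boolean function $f$ has $q(s)=f(\bar p(s))$ for all $s\in T$;
- $\varphi\wedge\psi$ iff it satisfies both formulas, and $\varphi\sqcup\psi$ iff it satisfies at least one;
- $\varphi\vee\psi$ iff $T=T_1\cup T_2$, where $T_1$ satisfies $\varphi$ and $T_2$ satisfies $\psi$;
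- $\Box\varphi$ iff the set of all successors of its worlds satisfies $\varphi$;
- $\Diamond\varphi$ iff some team satisfying $\varphi$ contains a successor of each world of $T$.

We call $W$ *serial* if every world has a successor. For formulas without modalities, seriality is no restriction.

**Definition 2.2** (Model checking and excess). $\mathrm{MC}(M)$ is the problem of deciding $W,T\models\varphi$ for formulas whose operators belong to $M$. All atomic formulas are allowed. In $\mathrm{MC}_k(M)$ the arities are at most $k$. If $\varphi$ has $\ell$ occurrences of unnegated dependence atoms, the *excess* of the instance is $t=|T|-2^\ell$.

A *polynomial kernel* is a polynomial-time map to equivalent model checking instances whose length is polynomial in $\max(t,1)$.

It is convenient to treat the values of the determining functions as Boolean variables.

**Definition 2.3** (Partite formulas). A CNF formula $F$ is a list of $|F|$ clauses, possibly with repetitions. No clause contains a variable twice. We call $F$ *$\ell$-partite* if its variables, which need not all occur, are partitioned into nonempty *blocks* $X_1,\dots,X_\ell$ and every clause meets every block. The *excess* of $F$ is $|F|-2^\ell$. A clause is *narrow* if it has exactly $\ell$ literals and *wide* otherwise. The formula is narrow if all its clauses are.

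**Lemma 2.4.**

(a) *Consider an instance of $\mathrm{MC}(\Diamond,\vee)$ with a serial structure and $\ell$ unnegated dependence atoms. In polynomial time one can compute an $\ell$-partite formula $F$ with $|F|\le|T|$ that is satisfiable iff $W,T\models\varphi$. If $\Diamond$ does not occur, $F$ is narrow. If all arities are at most $k$, all blocks have size at most $2^k$.*

(b) *Let $F$ be a nonempty narrow $\ell$-partite formula with $\ell\ge1$ and blocks of size at most $2^k$. Then $F$ can be translated into an equivalent instance consisting of a serial structure, a team of $|F|$ worlds and a disjunction of $\ell$ atoms of arity $k$.*

*Proof.* (a) Since $\Diamond$ distributes over $\vee$, the formula $\varphi$ is equivalent to a disjunction of formulas $\Diamond^d\alpha$, one for each occurrence of an atomic formula $\alpha$. Let $R^d(s)$ be the set of worlds reachable from $s$ in exactly $d$ steps. A team satisfies $\Diamond^d\alpha$ iff some team satisfying $\alpha$ meets $R^d(s)$ for each of its worlds $s$.

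If $\alpha$ is not an unnegated dependence atom, there is a largest team satisfying $\Diamond^d\alpha$. All subteams of a satisfying team are satisfying, so we may delete this disjunct together with the worlds of that team.

Let $\Diamond^{d_j}{=}(\bar p_j,q_j)$, $1\le j\le\ell$, be the remaining disjuncts. The block $X_j$ has a variable $x_{j,a}$ for each value $a$ that $\bar p_j$ takes in $S$. It stands for the value $f_j(a)$ of the $j$th determining function. Each remaining world $s\in T$ yields the clause
$$\bigvee_{j=1}^{\ell}\ \bigvee_{u\in R^{d_j}(s)}\bigl(x_{j,\bar p_j(u)}=q_j(u)\bigr).$$
This clause says that some disjunct can absorb $s$. It meets every block by seriality. Removing repeated literals and tautological clauses gives $F$.

(b) Name the variables of each block by distinct $k$-bit strings, and use disjoint propositions for the $\ell$ atoms. For each clause create a world with a loop. In this world, $\bar p_j$ is the name of the clause's variable from $X_j$, and $q_j$ is its sign. The construction in (a) recovers $F$. ∎

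From now on *true* is $1$ and *false* is $-1$, so a literal $\lambda$ is $x$ or $-x$. Expectations refer to a uniformly random assignment. For a CNF formula $F$ put
$$g_F=\sum_{C\in F}\ \prod_{\lambda\in C}\frac{1-\lambda}{2}\;-\;1. \tag{1}$$
This is the number of falsified clauses minus one. It equals $-1$ at satisfying assignments and is nonnegative elsewhere.

If all clauses have exactly $\ell$ literals, then $2^\ell g_F$ has integer coefficients and mean $|F|-2^\ell$. Longer clauses only lower the mean. In particular, partite formulas of negative excess are satisfiable, which recovers the halving bound.

## 3 Unbounded arity fragments

We begin with two constructions that will show how much can be encoded with a given excess. The first is a propositional counterpart of Kontinen's NP-hardness result for three atoms [Kon13]. The second pads with a complete set of clauses, as in [CGJ+12].

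**Lemma 3.1.**

(a) *A 3CNF formula with $m$ clauses can be transformed in polynomial time into an equisatisfiable narrow 3-partite formula with $O(m)$ clauses.*

(b) *A narrow $\ell$-partite formula can be transformed into a narrow $(\ell+1)$-partite formula with the same excess and half the fraction of satisfying assignments.*

*Proof.* (a) Give each variable one copy in each of three blocks. Add six clauses forbidding the nonconstant assignments to these copies. Write each original clause with exactly three literals, repeating literals if necessary, and take its $j$th literal from block $j$.

(b) Add a block $\{z\}$ and replace every clause $C$ by $C\vee z$. Fix one variable from each old block. For each of the $2^\ell$ clauses $D$ on exactly these variables, add $D\vee\neg z$. Together, the added clauses say that $z$ is false. ∎

Next we show that a satisfiable formula of small excess has many solutions. The substitution step in the proof is that of Algorithm $\mathcal H$ in [CFG+11].

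**Theorem 3.2.** *Let $t\ge-1$. Suppose that $F$ is a satisfiable CNF formula with at most $2^\ell+t$ clauses, each having at least $\ell$ literals. Then a fraction of at least $2^{-(\ell+t+1)}$ of all assignments satisfies $F$. For all $\ell\ge1$ and $t\ge-1$, some narrow $\ell$-partite formula attains this bound.*

*Proof.* Fix a solution $x^*$. By changing polarities we may assume $x^*=(1,\dots,1)$. Shorten every clause to $\ell$ literals, keeping a literal true under $x^*$, and call the result $F'$. Every solution of $F'$ satisfies $F$. The polynomial $P=2^\ell g_{F'}$ has integer coefficients and mean at most $t$, and $P(x^*)<0$.

The assignments form a group under coordinatewise multiplication, and the monomials are its characters. On any subgroup $H$ we can therefore write $P=\sum_\chi c_\chi\chi$, where $\chi$ ranges over the characters of $H$ and the $c_\chi$ are integers. The mean of $P$ on $H$ is $c_1$, and $\sum_\chi c_\chi=P(x^*)<0$.

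If $c_1\ge0$, then $c_\chi\le-1$ for some $\chi\ne1$. The kernel of $\chi$ has index $2$ in $H$, and only $1$ and $\chi$ are trivial on it. So the mean of $P$ on this kernel is $c_1+c_\chi\le c_1-1$.

Starting from the whole group, at most $t+1$ such steps lead to a subgroup $H$ on which $P$ has mean at most $-1$. Hence
$$\mathbb E[\mathbf 1_H\,g_{F'}]\le-2^{-(\ell+t+1)}. \tag{2}$$
The bound follows because $g_{F'}$ is $-1$ at solutions of $F'$ and nonnegative elsewhere.

For equality, take $t+2$ unit clauses on distinct variables of one block and apply Lemma 3.1(b) $\ell-1$ times. ∎

**Corollary 3.3.** *Satisfiability of partite formulas of excess $t\ge0$ is decidable in deterministic time $2^{O(t)}N^{O(1)}$.*

*Proof.* Naor and Naor [NN93] construct, in time polynomial in $n/\varepsilon$, a list of points of $\{\pm1\}^n$ on which every nonconstant multilinear monomial has average at most $\varepsilon$ in absolute value. Take $\varepsilon=2^{-(\ell+t+2)}/(|F|+1)$ and try all points of the list. The time bound holds because $2^\ell\le|F|$.

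Suppose that $F$ is satisfiable, and take $F'$ and $H$ as in (2). In the original polarities $H$ is a coset, so the absolute values of the coefficients of $\mathbf 1_H$ sum to $1$. By (1), those of $\mathbf 1_Hg_{F'}$ sum to at most $|F|+1$. The average of $\mathbf 1_Hg_{F'}$ on the list is therefore negative, and the list contains a solution. ∎

To compress an instance we need a short description of $g_F$. It will use the following products.

**Definition 3.4.** A function $g$ on the assignments to $X_1\cup\dots\cup X_\ell$ is *block-affine* if it is a linear combination of monomials with at most one variable from each block. It is *block-linear* if each monomial has exactly one variable from each block. Its *weight* is
$$\kappa(g)=2^\ell\,\mathbb E[g^2].$$
An *elementary product* is a function
$$\pm\prod_{j=1}^{\ell}\frac{u_j\pm v_j}{2},\qquad u_j,v_j\in X_j\cup\{1\},\quad u_j\ne v_j.$$

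Elementary products have weight $1$ and take values in $\{-1,0,1\}$.

In the next two lemmas we may assume that $g$ is block-linear and that each block has at least two variables. Indeed, add a variable $z_j$ to each block and consider
$$z_1\cdots z_\ell\cdot g(z_1x^{(1)},\dots,z_\ell x^{(\ell)}),$$
where $x^{(j)}$ is the tuple of variables in $X_j$. This function is block-linear, and its absolute value has the same distribution as $|g|$. Setting all $z_j=1$ recovers $g$.

The first lemma is the standard iteration of the Khintchine inequality. We need Szarek's optimal constant [Sza76]: for real numbers $a_i$ and independent uniform signs $y_i$,
$$\mathbb E\Bigl|\sum_i a_iy_i\Bigr|\ge2^{-1/2}\Bigl(\sum_i a_i^2\Bigr)^{1/2}.$$
Any smaller constant would cost a factor exponential in $\ell$.

**Lemma 3.5.** *Every block-affine $g$ satisfies $\kappa(g)\le(2^\ell\,\mathbb E|g|)^2$.*

*Proof.* We show $\mathbb E|g|\ge2^{-\ell/2}(\mathbb E[g^2])^{1/2}$ by induction. The case $\ell=0$ is trivial. Otherwise write $g=\sum_i y_ig_i$, where the $y_i$ are the variables of the first block. Szarek's inequality, the triangle inequality for the Euclidean norm and the induction hypothesis give
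$$\mathbb E|g|\ge2^{-1/2}\,\mathbb E\Bigl(\sum_i g_i^2\Bigr)^{1/2}\ge2^{-1/2}\Bigl(\sum_i(\mathbb E|g_i|)^2\Bigr)^{1/2}\ge2^{-\ell/2}\Bigl(\sum_i\mathbb E[g_i^2]\Bigr)^{1/2}.$$
The last sum equals $\mathbb E[g^2]$. ∎

The second lemma is the main step. Up to scaling, the integer-valued block-linear functions form a tensor product of root lattices of type $D$. Whether the shortest vectors of a tensor product are themselves products is a classical question [Kit93, Chapter 7]. We need a quantitative statement about all short vectors.

**Lemma 3.6.** *Every integer-valued block-affine function $g$ is a sum of at most $\kappa(g)^3$ elementary products. Given the nonzero coefficients of $g$, such a sum can be found in time polynomial in the input length and $\kappa(g)$.*

*Proof.* Assume that $g$ is block-linear and use induction on $\ell$. For $\ell=0$, the function is an integer, and it is a sum of $|g|\le g^6$ terms $\pm1$.

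Let $\ell\ge1$ and let $y_0,\dots,y_r$ be the variables of the first block. Write
$$g=\frac12\sum_{i=0}^r y_ih_i.$$
Each $h_i$ is block-linear on the other $\ell-1$ blocks. It is integer-valued, being the difference of two restrictions of $g$.

Put $\kappa=\kappa(g)$ and $\kappa_i=\kappa(h_i)$, where the latter weight refers to $\ell-1$ blocks. Then $\sum_i\kappa_i=2\kappa$. Order the variables so that $\kappa_0\ge\kappa_1\ge\dots\ge\kappa_r$. Let $\rho=\sum_{i\ge2}\kappa_i$ and $c=\kappa_2$, with $c=0$ if $r=1$. Then
$$2\kappa\ge2c+\rho\ge3c. \tag{3}$$

For signs $\sigma_i$ and $\tau_i$, consider
$$u=\frac12\Bigl(h_0+h_1+\sum_{i\ge2}\sigma_ih_i\Bigr),\qquad v=\frac12\Bigl(h_0-h_1+\sum_{i\ge2}\tau_ih_i\Bigr).$$
Both are restrictions of $g$, so both are integer-valued. Choose the signs one at a time, so that each new summand has nonpositive inner product with the sum before it. This ensures
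$$\kappa(u)\le a:=\frac{\kappa(h_0+h_1)+\rho}{4},\qquad\kappa(v)\le b:=\frac{\kappa(h_0-h_1)+\rho}{4}.$$
Let $y_i'=y_0$ if $\sigma_i=\tau_i$, and $y_i'=y_1$ otherwise. Comparing the factors of each $h_i$ shows that
$$g=\frac{y_0+y_1}{2}\,u+\frac{y_0-y_1}{2}\,v+\sum_{i\ge2}\frac{y_i-\sigma_iy_i'}{2}\,h_i. \tag{4}$$

Apply the induction hypothesis to $u,v,h_2,\dots,h_r$. By (4), $g$ is a sum of at most $a^3+b^3+\rho c^2$ elementary products.

The parallelogram law gives $a+b=\kappa$, so $a^3+b^3=\kappa^3-3\kappa ab$. Since $a,b\ge\rho/4$, we have $ab\ge\frac\rho4(\kappa-\frac\rho4)$. By (3), $\kappa-\rho/4\ge(\kappa+c)/2$ and $\kappa\ge3c/2$. Therefore
$$3\kappa ab\ge\frac38\,\rho\,\kappa(\kappa+c)\ge\frac{45}{32}\,\rho c^2\ge\rho c^2.$$
So there are at most $\kappa^3$ products.

This proof is a recursive algorithm. If zero functions are omitted, its recursion tree has depth at most $\ell$ and at most $\kappa^3$ leaves. Every function in the tree has weight at most $\kappa$ and no more monomials than $g$. Its coefficients are multiples of $2^{-\ell}$, as one sees by taking differences in each block. The time bound follows. ∎

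Together, the two lemmas describe the negative instances.

**Theorem 3.7** (Structure theorem). *If a narrow partite formula $F$ of excess $t$ is unsatisfiable, then $\kappa(g_F)\le t^2$, and $g_F$ is a sum of at most $t^6$ elementary products.*

*Proof.* The function $g_F$ is block-affine, integer-valued and nonnegative. Hence $2^\ell\,\mathbb E|g_F|=2^\ell\,\mathbb E[g_F]=t$. Apply Lemmas 3.5 and 3.6. ∎

One might expect $t$ products to suffice, one for each extra clause. They do not.

**Example 3.8.** Take the blocks $\{x_1,x_2\}$ and $\{y_1,y_2\}$. Let $F$ consist of the four implications $x_1\to y_1\to x_2\to y_2\to x_1$ and the clauses $x_1\vee y_1$ and $\neg x_1\vee\neg y_1$. It is unsatisfiable and has excess $2$. We get
$$\begin{aligned}4g_F&=2+x_1y_1-x_1y_2-x_2y_1-x_2y_2\\&=(1+x_1)(1+y_1)+(1-x_1)(1-y_1)-(x_1+x_2)(y_1+y_2).\end{aligned}$$
The coefficient matrix, with rows $1,x_1,x_2$ and columns $1,y_1,y_2$, has rank $3$. So three products are necessary.

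We can now prove the main result. The remaining obstacle is that $\Diamond$ produces wide clauses.

**Theorem 3.9.** *On serial structures, $\mathrm{MC}(\Diamond,\vee)$ has a deterministic polynomial kernel. Instances of excess $t\le0$ are decided in polynomial time. An instance of excess $t\ge1$ is mapped to an equivalent instance with $O(t^7)$ worlds whose formula is a disjunction of three dependence atoms of arity $O(\log(t+1))$.*

*Proof.* Compute the $\ell$-partite formula $F$ of Lemma 2.4(a). From now on $t$ denotes the current excess of $F$, which never exceeds that of the input. We accept as soon as $t<0$. Whenever the answer is known, we output a fixed instance with that answer.

*Step 1.* While some clause $C$ has more than $\ell+t$ literals, delete it. Suppose that the remaining formula is satisfiable. By Theorem 3.2 its solutions form a fraction of at least $2^{-(\ell+t)}$, whereas $C$ excludes a fraction of at most $2^{-(\ell+t+1)}$. So the deletion does not change the answer.

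*Step 2.* If $t\le\ell$, decide $F$ by Corollary 3.3. This takes polynomial time because $2^t\le2^\ell\le|F|$. We may thus assume $\ell<t$.

*Step 3.* If $F$ has $w$ wide clauses, the expected number of falsified clauses is at most $(2^\ell+t-w/2)2^{-\ell}$. If $w>2t$, this is less than $1$ and we accept.

*Step 4.* Shorten each wide clause $C$ to a narrow clause $C'$. The resulting formula $F'$ is narrow, has excess $t$ and implies $F$. Expanding (1) gives at most $|F|2^\ell\le|F|^2$ monomials, so we can compute $g_{F'}$ and its weight. If the weight exceeds $t^2$, then $F'$ is satisfiable by Theorem 3.7 and we accept. Otherwise Lemma 3.6 writes $g_{F'}$ as a sum of at most $t^6$ elementary products.

*Step 5.* An assignment $x$ satisfies $F$ iff
$$g_{F'}(x)+1-\#\{C\text{ wide}:x\text{ falsifies }C'\}+\#\{C\text{ wide}:x\text{ falsifies }C\}=0.$$
Each elementary product can be evaluated with $O(\ell+1)=O(t)$ Boolean gates. There are at most $2t$ wide clauses, each with at most $2t$ literals. Counting can be done by circuits of linear size. So the condition is expressed by a circuit of size $O(t^7)$, and hence by an equisatisfiable 3CNF formula with $O(t^7)$ clauses. Discard unused variables and apply Lemmas 3.1(a) and 2.4(b). ∎

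The kernel lets us locate the transition from tractability to NP-completeness. Let $\mathrm{SUBEXP}=\bigcap_{\varepsilon>0}\mathrm{DTIME}(2^{n^\varepsilon})$.

**Corollary 3.10.** *The following hold for $\mathrm{MC}(\vee)$, and for $\mathrm{MC}(\Diamond,\vee)$ on serial structures.*

(a) *For every $c$, the restriction to excess at most $c\log|T|$ is in P.*

(b) *The restrictions to excess at most $(\log|T|)^c$ are in P for all $c$ iff $\mathrm{NP}\subseteq\mathrm{SUBEXP}$.*

(c) *For every rational $\beta>0$, the restriction to excess at most $|T|^\beta$ is NP-complete.*

*Proof.* All these problems are in NP [EL12, Proposition 3.1]. Part (a) follows from Lemma 2.4 and Corollary 3.3. In (b) the kernel has length $(\log|T|)^{O(c)}$. If $\mathrm{NP}\subseteq\mathrm{SUBEXP}$, it can therefore be decided in time polynomial in $|T|$.

For the lower bounds, turn a 3CNF formula with $m$ clauses into a narrow 3-partite formula of excess $t=O(m)$. By repeating clauses we may assume $t\ge1$. For every $\ell\ge3$, Lemmas 3.1(b) and 2.4(b) give an equivalent instance with $2^\ell+t$ worlds and excess $t$.

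The choice $\ell=3+\lceil\beta^{-1}\log t\rceil$ proves (c). With $\ell=3+\lceil t^{1/c}\rceil$, a polynomial-time algorithm for the restriction in (b) decides 3SAT in time $2^{O(m^{1/c})}$. If this is possible for all $c$, then $\mathrm{NP}\subseteq\mathrm{SUBEXP}$. ∎

## 4 Bounded arity fragments

Fix $k\ge1$ and put $K=2^k$. The notation $\tilde O$ hides factors polylogarithmic in $N$, and its constants may depend on $k$. Randomized algorithms have bounded error.

Our algorithm chooses the determining functions one at a time and stops branching when the excess reaches zero. At that point a familiar counting argument applies (cf. [Iwa89]).

**Lemma 4.1.** *For a narrow partite formula $F$ of excess $0$, the following are equivalent: $F$ is unsatisfiable; $g_F$ is the zero polynomial; any two clauses of $F$ contain complementary literals.*

*Proof.* The sets of assignments falsifying the individual clauses have measures summing to $1$. They cover all assignments iff they cover each exactly once, and this holds iff they are pairwise disjoint. A multilinear polynomial vanishing on all assignments is the zero polynomial. ∎

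**Theorem 4.2.** *Instances of $\mathrm{MC}_k(\vee)$ of excess $t\ge0$ can be decided in time $\tilde O(N+(t+1)|T|^{2^k-1})$. The algorithm is deterministic for $k\ge2$ and randomized for $k=1$.*

*Proof.* Since $\ell\le\log|T|$, the narrow formula $F$ of Lemma 2.4 can be computed in time $\tilde O(N)$. Add unused variables so that each block has size $K$.

For an assignment $\alpha$ to the first $d$ blocks, form $F_\alpha$ by deleting the satisfied clauses and the false literals. This is a narrow $(\ell-d)$-partite formula. Denote its excess by $t_\alpha$. Each of its clauses survives exactly half of the $2^K$ extensions $\alpha'$ of $\alpha$ to the next block. Consequently
$$\sum_{\alpha'}t_{\alpha'}=2^{K-1}|F_\alpha|-2^K2^{\ell-d-1}=2^{K-1}t_\alpha. \tag{5}$$

Explore the tree of partial assignments level by level.

- If some node of the current level has negative excess, accept.
- Test the nodes of excess zero using Lemma 4.1. Accept if one is satisfiable, and discard them otherwise.
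- Expand the nodes of positive excess. At level $\ell$ such a node contains an empty clause and is discarded instead.

Reject when no nodes remain. Only unsatisfiable nodes are discarded, so the answer is correct.

Consider a level $d$ whose nodes are expanded. By (5), its excesses are nonnegative integers with sum at most $t\,2^{(K-1)d}$. So it has at most that many nodes of positive excess. Together they contain at most
$$(2^{\ell-d}+1)\,t\,2^{(K-1)d}\le2t\,2^{(K-1)\ell}$$
clauses. Each has a constant number of children, so the expansions stay within the time bound.

It also follows that level $d$ requires $O((t+1)2^{(K-1)d})$ tests. For $k\ge2$, compare all pairs of clauses. This takes time $\tilde O(4^{\ell-d})$ per test, which suffices because $K-1\ge2$.

For $k=1$, evaluate (1) at random integers with $O(\ell)$ bits, in time $\tilde O(2^{\ell-d})$. The degree is at most $\ell$, and there are $2^{O(\ell)}$ tests. By the Schwartz–Zippel lemma, the total error probability can be kept below $1/3$. ∎

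We now turn to optimality. A world constrains only one value of each determining function. To simulate an arbitrary CNF formula, we must therefore evaluate each clause by reading at most one variable per block. This is the task solved by batch codes [IKOS04]. We carry it out with the expander codes of Sipser and Spielman.

**Proposition 4.3** ([SS96]). *For every $\eta>0$ there are $\gamma>0$ and $b\in\mathbb N$ such that, for all large $\ell$, one can construct in time polynomial in $\ell$ a matrix $A$ over $\mathbb F_2$ with the following properties. It has $\ell$ columns and at most $\eta\ell$ rows. Each row and each column contains at most $b$ ones. Every set of at most $\gamma\ell$ columns is linearly independent.*

These are parity-check matrices of expander codes of rate close to $1$. To obtain every large length, use a fixed power of the Gabber–Galil graphs [GG81], which exist for every square number of vertices, and delete surplus columns.

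**Lemma 4.4.** *For every $\eta\in(0,1)$ there is $\delta>0$ such that the following holds for large $\ell$. Let $F$ be a CNF formula with at most $2^{\delta\ell}$ clauses whose variables are entries of a $K\times\ell$ array. In time $2^{(K+2)\eta\ell}\ell^{O(1)}$ one can list at most $2^{K\eta\ell}$ CNF formulas over this array such that:*

1. *$F$ is satisfiable iff one of them is;*
2. *each has at most $2^{2\eta\ell}$ clauses;*
3. *each clause contains at most one variable from each column;*
4. *they use only those variables of the first row that occur in $F$.*

*Proof.* Take $A,\gamma,b$ from Proposition 4.3. Put $\omega=\min(\gamma,\eta)/(b^2+2)^K$ and $w=\lfloor\omega\ell\rfloor$.

We first apply Schuler's width reduction [Sch05]. While some clause has more than $w$ literals, select $w$ of them and branch. In the first branch, replace the clause by their disjunction. In the second, set them to false and simplify. The formula is satisfiable iff one of the two results is.

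A path uses the first branch at most $|F|$ times and the second at most $K\ell/w\le2K/\omega$ times. So the tree has at most $(|F|+2)^{2K/\omega+1}$ nodes. Choose $\delta<\eta$ so small that this is at most $2^{\eta\ell}$ for large $\ell$.

View the rows of the array as vectors $x_1,\dots,x_K\in\mathbb F_2^\ell$. For each leaf of the tree, and each of the at most $2^{(K-1)\eta\ell}$ choices of vectors $s_2,\dots,s_K$, we output a formula expressing the leaf formula together with
$$Ax_i=s_i\qquad(2\le i\le K). \tag{6}$$
This gives property 1. Each equation in (6) involves at most $b$ variables, all from one row. So (6) can be written with at most $K\ell2^b$ clauses of the required kind.

It remains to express a clause $C$ of the leaf formula. Let $J_i$ be the set of columns in which $C$ has a variable of row $i$, so that $|J_i|\le w$. For a set $E$ of columns, let $\Gamma(E)$ be the union of the supports of those rows of $A$ whose support meets $E$. Then $|\Gamma(E)|\le b^2|E|$. Define
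$$E_1=\emptyset,\qquad U_i=(J_i\cup\Gamma(E_i))\setminus E_i,\qquad E_{i+1}=E_i\cup U_i.$$
The sets $U_1,\dots,U_K$ are disjoint, and $U_1=J_1$. From $|E_{i+1}|\le(b^2+1)|E_i|+w$ we get
$$|E_{K+1}|\le(b^2+2)^Kw\le\min(\gamma,\eta)\,\ell.$$

We claim that, given (6), the entries of $x_i$ in $U_i$ determine its entries in $E_i$. There is nothing to prove for $i=1$. For $i\ge2$, let $d$ be the difference of two solutions of $Ax_i=s_i$ that agree on $U_i$. Let $d'$ agree with $d$ on $E_i$ and vanish elsewhere. A row of $A$ that meets $E_i$ is supported in $E_i\cup U_i$, where $d'=d$, so it annihilates $d'$. All other rows annihilate $d'$ trivially. Thus $Ad'=0$, and $|E_i|\le\gamma\ell$ forces $d'=0$. This proves the claim.

Since $J_i\subseteq E_i\cup U_i$, the value of $C$ under (6) is determined by the variables $x_{i,j}$ with $j\in U_i$. There are at most $\eta\ell$ of them, and they lie in distinct columns. For each assignment to them, use Gaussian elimination to find an extension satisfying (6), if there is one. If this extension falsifies $C$, add the clause forbidding the assignment.

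The output formula has at most $2^{(\delta+\eta)\ell}+K\ell2^b\le2^{2\eta\ell}$ clauses. Property 3 and the time bound hold by construction, and property 4 holds because $U_1=J_1$. ∎

Pătraşcu and Williams [PW10] used statement (b) of the next theorem as a barrier to faster algorithms. For our problem the implication goes both ways.

**Theorem 4.5.** *With randomized algorithms allowed, the following are equivalent.*

(a) *For some $k\ge1$, $\beta\in(0,1]$ and $\varepsilon>0$, the instances of $\mathrm{MC}_k(\vee)$ of excess at most $|T|^\beta$ can be decided in time $\tilde O(N+|T|^{2^k-1+\beta-\varepsilon})$.*

(b) *For some $\delta>0$, satisfiability of CNF formulas with $n$ variables and $m$ clauses can be decided in time $2^{(1-\delta)n}m^{O(1)}$.*

(c) *For some $\delta>0$ and all large $k$, $\mathrm{MC}_k(\vee)$ can be decided in time $\tilde O(N+|T|^{(1-\delta)2^k})$.*

*Proof.* Assume (b). An instance of nonnegative excess gives a CNF formula with at most $2^k\log|T|$ variables and at most $|T|$ clauses. It can be decided in time $|T|^{(1-\delta)2^k+O(1)}$, where the constant in the exponent does not depend on $k$. This gives (c) with $\delta/2$. Statement (c) implies (a) with $\beta=1$.

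Now assume (a). We may suppose $\varepsilon<\beta$. Choose rational numbers $\beta'$ and $\eta$ with
$$\beta-\frac\varepsilon2<\beta'<\beta,\qquad0<\eta\le\min\Bigl(\frac{\varepsilon}{4K},\frac{\beta-\beta'}{4}\Bigr),$$
and put $e=K-1+\beta'$. Then $e-\varepsilon/2$ exceeds both $1$ and the exponent in (a). Let $\delta_0$ be the constant that Lemma 4.4 provides for $\eta$.

Let $F$ have $n$ variables and $m$ clauses, with $n$ large. Put $\ell=\lceil n/e\rceil$ and $a=\lceil\beta'\ell\rceil<\ell$. If $m>2^{\delta_0\ell}$, exhaustive search takes time $m^{O(1)}$.

Otherwise place the variables of $F$ in rows $2,\dots,K$ and in the first $a$ entries of row $1$ of a $K\times\ell$ array. They fit because $(K-1)\ell+a\ge e\ell\ge n$. Call the other entries of row $1$ *padding variables*. Apply Lemma 4.4, and let $G$ be one of the resulting formulas. It contains no padding variable.

We turn $G$ into a narrow formula $G^*$ whose blocks are the columns. It has two kinds of clauses.

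- Take the $2^\ell-2^a$ clauses that use all variables of row $1$ and contain a negated padding variable. Together they say exactly that all padding variables are false.
- For each clause of $G$, fill every unused column $j$ with $x_{1,j}$. Use the positive literal if $j>a$, and all combinations of signs in the unused columns $j\le a$. This gives at most $2^a$ clauses. When the padding variables are false, their conjunction is equivalent to the original clause.

So $G^*$ is satisfiable iff $G$ is. It has at least $2^{\ell-1}$ clauses. For large $n$ its excess is at most
$$2^{2\eta\ell+a}\le2^{\beta(\ell-1)}\le|G^*|^\beta.$$
In particular $|G^*|\le2^{\ell+1}$. Lemma 2.4(b) turns $G^*$ into an instance of length $2^\ell\ell^{O(1)}$ to which (a) applies.

Each such instance can be built and decided, with exponentially small error, in time $2^{(e-\varepsilon/2)\ell}n^{O(1)}$. There are at most $2^{K\eta\ell}\le2^{\varepsilon\ell/4}$ of them. The total time, including that of Lemma 4.4, is
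$$2^{(e-\varepsilon/4)\ell}n^{O(1)}=2^{(1-\varepsilon/(4e))n}n^{O(1)}.$$
This proves (b). ∎

## 5 Further operators

If neither $\vee$ nor $\Diamond$ occurs, the recursive algorithm of [EL12, Proposition 3.1] makes no guesses, and model checking is in P. The next theorem settles the remaining line of Table 1. It also shows that seriality cannot be dropped from Theorem 3.9 unless P = NP.

**Theorem 5.1.** *Suppose that $M$ contains one of $\vee,\Diamond$ and one of $\Box,\wedge,\sqcup$. Then $\mathrm{MC}(M)$ is NP-complete on serial instances of negative excess. On arbitrary structures, $\mathrm{MC}(\Diamond,\vee)$ is NP-complete for negative excess as well.*

*Proof.* Only hardness needs proof. If $\vee\in M$, start from the NP-hard instances $(W,T,\psi)$ of Lemmas 3.1(a) and 2.4(b). If $\vee\notin M$, start from those of [EL12, Theorem 3.3], where $\psi=\Diamond{=}(\bar p,q)$. In the latter instances every world of $T$ has a successor. Adding loops at dead ends therefore makes them serial without changing the answer.

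If $\wedge$ or $\sqcup$ is available, join $|T|$ copies of $\psi$ with that operator. The formula is equivalent to $\psi$, and the excess is negative.

Otherwise $\Box\in M$. If $\vee\notin M$, add a world $r$ whose successors are the worlds of $T$, and evaluate $\Box\psi$ in $\{r\}$. The excess is $-1$.

If $\vee\in M$, then $\psi$ has no modalities. Add two worlds that differ on a fresh proposition $z$, and make them successors of every world. Only the empty team satisfies $\Box{=}(z)$. Appending $|T|$ such disjuncts preserves the answer and makes the excess negative.

For the last claim, start from the same modality-free instances, set $R=\emptyset$, and append $|T|$ disjuncts $\Diamond{=}(z)$. Again only the empty team satisfies them. ∎

## 6 Conclusion

For disjunctions of dependence atoms, the excess over the halving threshold measures, up to a polynomial, how large a search problem an instance can encode. A 3CNF formula with $m$ clauses fits into excess $O(m)$ for any number $\ell\ge3$ of atoms (Lemma 3.1). Conversely, an instance of excess $t\ge1$ reduces to a 3CNF formula with $O(t^7)$ clauses (Theorem 3.9). For fixed arity the excess enters the running time as a linear factor (Theorem 4.2). The resulting exponents $2^k-1+\beta$ are all optimal exactly if general CNF satisfiability has no algorithm with running time $2^{(1-\delta)n}m^{O(1)}$ (Theorem 4.5).

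We do not expect the exponent $6$ in the structure theorem to be the best possible, although Example 3.8 rules out the bound $t$. We also do not know whether Theorem 4.2 holds deterministically for $k=1$. Finally, Theorem 3.2 applies to all CNF formulas with $2^\ell+t$ clauses of width $\ell$, whereas Lemmas 3.5 and 3.6 both use the blocks supplied by the dependence atoms. It would be interesting to find a polynomial structure theorem without them.
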